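# Sampling Rates That Are Optimal on Every Subset of Samplers: Sharp Dynamic Ranges in the Robust Remaindering Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust frequency estimation from $L$ undersampled sequences usually relies on sampling rates that share one large factor and are otherwise co-prime. Xiao, Zhang and Xiao argued that this selection is optimal. They also showed that the dynamic range for a real waveform is governed by the worst division of the samplers into two groups. We ask whether a single list of rates can be optimal for all groups at once, and we prove that asymptotically it can.

With rates at most $m$ and residue errors below $\delta$, any $k$ samplers have dynamic range at most $m^k/(k(2\delta)^{k-1})$. We construct rates for which all $2^L-1$ groups meet this bound simultaneously, up to a relative error that decays as a power of $\delta/m$. The common-factor selection falls short by a factor $2^{k-1}/k$. This determines the optimal dynamic range, including its leading constant, for one complex tone, one real tone and two complex tones, even when some samplers are faulty. For one complex tone we also give closed-form rates with a decoder that needs only one sorting step.

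## I. Introduction

Sampling a tone of frequency $X$ at rate $m_l$ reveals $X$ modulo $m_l$. By the Chinese Remainder Theorem (CRT), several such residues determine $X$ up to the least common multiple (lcm) of the rates. In 1999, Xia used this principle to estimate several frequencies from undersampled waveforms [2]. Measured residues contain errors, however, and some dynamic range must be given up to tolerate them. The amount depends on the rates.

**Robust CRT and Rate Selection:** The standard selection is $m_l=\Gamma M_l$ with pairwise co-prime integers $M_l$. It tolerates errors below $\delta=\Gamma/4$ [3], and its lcm is

$$\frac{\prod_{l=1}^L m_l}{(4\delta)^{L-1}}.\tag{1}$$

General moduli were treated in [4]. For a *given* list of moduli, the tradeoff between range and error is characterized in [5] and, for unequal error bounds, in [6]. As for *choosing* the list, Xiao, Zhang and Xiao [1, Sec. IV-A] argue that departing from a single common factor costs redundancy. Yan, Gan, Liu and Hu [7] recently found the best common-factor lists for $L\le4$.

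**Real Waveforms and Several Tones:** A real tone produces the unordered residues of $X$ and $-X$. In the noiseless case, [1] shows that its range is half the minimum, over divisions of the samplers into two groups, of the sum of the two lcms. A similar formula holds for two integers [8], with a robust version in [9]. One weak group therefore limits the whole system. The common-factor selection makes every group equally good, whereas rates tuned for the full set carry no such guarantee.

**Lattice Methods:** Akhlaq et al. [10] select wavelengths for least squares range estimation by a search over the associated lattices. Sloane, Vaishampayan and Costa [11] proved that projections of the cubic lattice approximate every lattice up to similarity. This was extended in [12] and applied to dense curves on flat tori in [13]. These works are the closest in method to ours. They concern Euclidean distance and control one lattice at a time.

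We consider two questions.

1. For a fixed group of samplers, what is the largest robust range over all choices of rates?
2. Can $L$ rates make each of the exponentially many groups optimal at the same time?

Our answer is as follows. **The optimum exceeds (1) by a factor $2^{L-1}/L$, and all groups can reach their own optima simultaneously as the ratio of rate to error grows.**

**Organization and Contributions:** Section II gives exact reconstruction conditions for arbitrary rates, and a packing bound. Section III answers the first question with closed-form rates and a decoder. Section IV answers the second in Theorem 4, our main result. Section V derives the optimal ranges for real waveforms, two tones and faulty samplers, and treats $N$ tones. Section VI concludes. The longer proofs are in the appendices.

## II. Necessary and Sufficient Conditions

We use the noise model of [1]. The unknowns are real numbers $X_1,\dots,X_N\in[0,D)$, and the rates $m_1,\dots,m_L$ are positive reals. For a complex waveform, sampler $l$ reports the multiset of residues $\langle X_i+\Delta_{il}\rangle_{m_l}$, where $|\Delta_{il}|<\delta$. For a real waveform, it reports the $2N$ residues $\langle\pm X_i+\Delta^{\pm}_{il}\rangle_{m_l}$, with the same bound on the errors. The reconstruction error is the largest entrywise error after sorting.

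Two inputs are *confusable* at a sampler if they can produce the same report there. We repeatedly use the following *midpoint rule*: error at most $E$ is achievable if and only if any two inputs that can produce the same observation differ by at most $2E$ in each sorted entry. Necessity is the triangle inequality. For sufficiency, output the midpoint of the feasible values of each entry.

Let $[L]=\{1,\dots,L\}$, and let $\|x\|_m$ be the distance from $x$ to $m\mathbb Z$. Single complex tones $X,Y$ are confusable at sampler $l$ exactly when $\|X-Y\|_{m_l}<2\delta$. If $m_l<4\delta$, all inputs are confusable there, so we may assume $m_l\ge4\delta$ throughout.

**Definition 1.** An *alias* of $U\subseteq[L]$ is a number $x\ge2\delta$ such that $\|x\|_{m_l}<2\delta$ for all $l\in U$. The infimum of the aliases is denoted by $D_U=D_U(\delta)$.

Thus $D_\emptyset=2\delta$. Every alias of a group containing $l$ exceeds $m_l-2\delta$.

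### A. Dynamic Range for Given Rates

The first part of the next theorem restates the known single-tone criterion (compare [5], [6]). The second extends the noiseless formula of [1, Sec. V-A] to noisy residues.

**Theorem 1.** *The samplers in a nonempty set $S$ recover one complex tone in $[0,D)$ with error at most $\delta$ if and only if $D\le D_S$. They recover one real tone with error at most $\delta$ if and only if*

$$D\le\min_{U\subseteq S}\frac{D_U+D_{S\setminus U}}2 .$$

*Within these ranges, tones that are confusable throughout $S$ differ by less than $2\delta$.*

*Proof.* The complex case follows from Definition 1 and the midpoint rule.

Real tones $X\ge Y\ge0$ are confusable at $l$ exactly when $\|X-Y\|_{m_l}<2\delta$ or $\|X+Y\|_{m_l}<2\delta$. Suppose this holds throughout $S$ and $X-Y\ge2\delta$. Let $U$ be the set where the first inequality holds. Then $X-Y\ge D_U$ and $X+Y\ge D_{S\setminus U}$, so $X\ge(D_U+D_{S\setminus U})/2$.

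Conversely, if $D$ exceeds the minimum, there are aliases $x,x'>2\delta$ of complementary groups with $(x+x')/2<D$. The tones $(x+x')/2$ and $|x-x'|/2$ are confusable throughout $S$ and differ by more than $2\delta$. ∎

### B. Packing Bound

**Theorem 2.** *For all rates and every $U$ with $|U|=k\ge1$,*

$$D_U\le\frac{\prod_{l\in U}m_l}{k(2\delta)^{k-1}}.\tag{2}$$

*Proof.* We use the classical volume argument. Let $D$ be the right side of (2), and let $\mathbf 1$ be the all-ones vector. The set

$$\{x\mathbf 1+u:\ 0\le x<D,\ |u_l|<\delta\}\subset\mathbb R^U$$

has volume $(2\delta)^k+kD(2\delta)^{k-1}>\prod_{l\in U}m_l$. Hence two of its points are congruent modulo $\bigoplus_{l\in U}m_l\mathbb Z$. This gives $|x|<D$ and an integer vector $n\neq0$ with $|x-m_ln_l|<2\delta$ for all $l\in U$. A coordinate with $n_l\ne0$ shows that $|x|>2\delta$, so $|x|$ is an alias. ∎

The bound (2) agrees with (1) for two samplers and is larger for three or more. Part of the gap can be closed with very small numbers.

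**Example 1.** Take rates $(12,15,20)$ and $\delta=2$. An alias below $56$ must lie in $(16,24)$ or $(36,44)$. The rate $15$ narrows these intervals to $(16,19)$ and $(41,44)$, and the rate $12$ excludes both. The range is therefore the whole lcm $60$, less the margin $2\delta$ that every selection loses to wrap-around. Formula (1) gives only $56.25$. So the optimality argument in [1, Sec. IV-A] already fails for $L=3$.

## III. Sampling Rate Selection for a Complex Waveform

The tube in the proof of Theorem 2 has as its cross-section the projection of a cube along its diagonal. This is the Voronoi cell of the lattice $A_{k-1}$, so it tiles space [14]. We choose rates whose projected lattice is close to this tiling.

Fix integers $L\ge2$ and $s\ge1$. Put $q=sL+1$, $Q=q^{L-1}$ and

$$P_l=\frac{Q-q^{L-1-l}}{L}\quad(0\le l<L),\qquad P_L=\frac{1+q+\dots+q^{L-1}}{L}.$$

These are integers because $q\equiv1\pmod L$. The samplers decimate one clock $F$ by $P_1,\dots,P_L$:

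$$F=\frac{2\delta(q+1)Q}{L},\qquad m_l=\frac{F}{P_l}.\tag{3}$$

**Theorem 3.** *The rates (3) lie between $2\delta sL$ and $2\delta(sL+4)$, and their lcm is $F$. Algorithm 1 recovers every $X\in[0,F-2\delta)$ with error less than $\delta$. Moreover,*

$$F\ \ge\ e^{-1/s}\,\frac{\prod_l m_l}{L(2\delta)^{L-1}}\ =\ e^{-1/s}\,\frac{2^{L-1}}{L}\cdot\frac{\prod_l m_l}{(4\delta)^{L-1}} .$$

The loss $e^{-1/s}$ does not depend on $L$. The gain over (1) is therefore exponential in $L$ even when the rates are only of order $L\delta$. The proof is in Appendix A. In the algorithm, $q_l=q$ for $l<L$ and $q_L=q-1$. Step 3 is the rounding rule of Conway and Sloane for $A_{L-1}$ [14, Ch. 20].

> **Algorithm 1: Decoding for the Rates (3)**
>
> **Input:** noisy residues $\tilde r_1,\dots,\tilde r_L$.
>
> 1. Set $\varphi_l=\tilde r_l/m_l$ and $\varphi_0=0$.
> 2. Set $v_l=\varphi_{l-1}-q_l\varphi_l+s\sum_j\varphi_j$ for $l\in[L]$.
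> 3. Set $z_l=\lfloor v_l\rfloor$. Then add $1$ to $z_l$ at the $\sum_j(v_j-\lfloor v_j\rfloor)$ indices where $v_l$ has the largest fractional parts.
>
> **Output:** the representative $\hat X\in[-\delta,F-\delta)$, modulo $F$, of
> $$\frac FQ\Big(\sum_{l=1}^L\varphi_l+L\sum_{l=1}^{L-1}q^{l-1}z_l\Big).$$

**Example 2.** With four rates at most $100$ and a required range of $10^6$, the best common-factor list is $4\cdot(21,22,23,25)$ [7, Example 1]. It has $\delta=1$ and range $1.06\cdot10^6$. Under the same rate limit, (3) with $s=9$ gives $\delta=1.28$ and range $1.23\cdot10^6$.

For $L=6$ and $s=4$, the rates (3) are below $54.2\delta$ and the range exceeds $8.4\cdot10^7\delta$. A common-factor list under this limit has all $M_l\le13$, so its range is below $1.6\cdot10^6\delta$.

## IV. Simultaneous Optimality of All Subsets

Theorem 3 says nothing about proper subsets of the samplers. In fact, the second question cannot be settled by making each range equal to an lcm. If the lcm of every pair equals the bound (2), then every pair has greatest common divisor $4\delta$. The lcm of a triple is then at most $m_im_jm_l/(4\delta)^2$, which is only three quarters of (2).

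Nevertheless, the answer is positive. We can even assign each group its own error bound, which will be useful for two tones.

**Theorem 4.** *For every $L\ge2$ there is $\gamma=\gamma(L)\in(0,1)$ with the following property. Fix $\delta_U>0$ for each nonempty $U\subseteq[L]$. For every sufficiently large $m$, there are rational rates $m_1,\dots,m_L\in[m-m^{1-\gamma},m]$ such that, for all nonempty $U$ simultaneously,*

$$D_U(\delta_U)\ \ge\ (1-m^{-\gamma})\,\frac{m^{|U|}}{|U|\,(2\delta_U)^{|U|-1}} .$$

We outline the argument here and give it in full in Appendix B.

1. Take rates proportional to $\mu_l(t-b_l)$ with $t$ large. Polynomial interpolation describes the aliases of $U$ through a lattice $A_U\mathbb Z^U$ of determinant one.
2. There are exponentially many such lattices and only $2L+1$ parameters. However, rational parameters can be prescribed independently modulo many primes. We make each prime apply one elementary shear to all the lattices. The sizes of these shears are read from different digits of a single number, so they can be chosen independently.
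3. Products of shears bring every lattice close to an arbitrary target. We take as target a stack of copies of the $A_{k-1}$ tiling.

The use of elementary matrices together with the CRT comes from the standard proof of strong approximation for $\mathrm{SL}_k$. The additional work is to realize all these matrices, for all groups, from one list of rates.

## V. Generalization to Real Waveforms and Multiple Frequencies

Write

$$B_k=\frac{m^k}{k(2\delta)^{k-1}}\quad(k\ge1),\qquad B_0=0 .$$

In this section, $\simeq$ denotes equality up to a factor $1+O((\delta/m)^{\gamma})$ as $m/\delta\to\infty$, with the other parameters fixed.

### A. Optimal Dynamic Ranges

We allow up to $f$ unidentified samplers to be *faulty*, meaning that their reports are arbitrary. The robust remaindering problem of [1] asks for error $O(\delta)$, so we fix any $C\ge1$. Let $D^*$ be the supremum of the ranges on which some rates $m_l\le m$ and some decoder guarantee error at most $C\delta$.

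**Theorem 5.** *Let $K=L-2f\ge2$. Then*

$$D^*\simeq\begin{cases}B_K&\text{for one complex tone},\\[2pt] \tfrac12\big(B_{\lceil K/2\rceil}+B_{\lfloor K/2\rfloor}\big)&\text{for one real tone},\\[2pt] B_{\lceil K/2\rceil}+B_{\lfloor K/2\rfloor}&\text{for two complex tones}.\end{cases}$$

The proof is in Appendix C. The right side does not depend on $C$, so error $\delta$ is attainable at the optimal range. For $f=0$, the last two lines exceed the common-factor ranges of [1, Theorem 5] and [9] asymptotically by a factor of at least $2^{k-1}/k$, where $k=\lceil L/2\rceil$.

### B. Multiple Frequencies

Now let $N$ be arbitrary and $f=0$. Call $Y\in[0,D)$ a *candidate* if every sampler reports a residue at circular distance less than $\delta$ from $Y$. A *ghost* is a candidate at distance at least $2\delta$ from every true frequency. The pigeonhole argument of [1], [2] works by excluding ghosts. Theorem 4 gives its exact limit for complex waveforms.

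**Theorem 6.** *Let $k=\lceil L/N\rceil$. For $N$ complex tones, the largest range on which suitable rates $m_l\le m$ exclude all ghosts is $\simeq B_k$. For $N$ real tones, ghosts can be excluded on a range $\simeq\frac12(B_{\lceil k/2\rceil}+B_{\lfloor k/2\rfloor})$. On these ranges, frequencies known to be at least $4\delta$ apart can be recovered with error at most $\delta$.*

*Proof.* Use the rates of Theorem 4 with all $\delta_U=\delta$. At each sampler, a candidate is confusable, as a single tone, with some $X_i$. The same $i$ occurs at $k$ samplers. By Theorem 1, the candidate is at distance less than $2\delta$ from $X_i$.

If two separated inputs give the same observation, each entry of one is a candidate for the other. It is therefore at distance less than $2\delta$ from an entry of the other. Separation makes this assignment injective, and the midpoint rule applies.

For the upper bound, divide $[L]$ into $N$ groups $U_i$ of size at most $k$. Let $X_i$ be an alias of $U_i$ arbitrarily close to $D_{U_i}\le B_k$. Suitable errors then make $0$ a ghost. ∎

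For separated frequencies, this enlarges the ranges of [1, Theorems 4 and 6] asymptotically by the factor $2^{j-1}/j$, with $j=k$ and $j=\lceil k/2\rceil$ respectively. It also lowers their error bound from $3\delta$ to $\delta$.

## VI. Conclusion

The packing bound is the asymptotic limit of robust remaindering, and one list of rates can approach it on every group of samplers. This settles the leading constant for one complex tone, one real tone and two complex tones.

Two limitations remain. For more tones, Theorem 6 does not bound what an arbitrary decoder can achieve. Also, our proof of Theorem 4 is constructive but gives a very small $\gamma$, and we provide no fast decoder for its rates. A closed form as simple as (3) that serves all groups would be of practical interest.

## Appendix A: Proof of Theorem 3

Direct calculation gives $P_0=0$ and

$$\sum_{l=1}^LP_l=Q,\qquad q_lP_l-P_{l-1}=sQ\quad(l\in[L]).\tag{4}$$

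A common divisor of the $P_l$ divides both $Q$ and $LP_{L-1}=Q-1$. So their greatest common divisor is $1$, and the lcm of the rates is $F$.

*Size.* Let $a=\sum_{l=1}^{L-1}q^{-l}<1/(sL)$. Then $LP_l/Q=1-q^{-l}$ for $l<L$, and $LP_L/Q=1+a$. Hence

$$q-1\le\frac{(q+1)(q-1)}q\le\frac{m_l}{2\delta}\le\frac{(q+1)q}{q-1}\le q+3 .$$

Furthermore,

$$\frac{F\,L(2\delta)^{L-1}}{\prod_lm_l}=\Big(\frac q{q+1}\Big)^{L-1}(1+a)\prod_{l=1}^{L-1}(1-q^{-l})\ \ge\ e^{-(L-1)/(sL)}(1-a^2).$$

Since $1-x^2\ge e^{-x}$ on $[0,\frac12]$, we have $1-a^2\ge e^{-1/(sL)}$. This gives the stated bound.

*Decoding.* Define a linear map $G$ on $\mathbb R^L$ by

$$(Gn)_l=q_ln_l-n_{l-1}-s\sum_jn_j,\qquad n_0=0 .$$

The coordinates of $Gn$ always sum to zero, and (4) shows that $G$ annihilates $(P_1,\dots,P_L)$. For some integers $n_l$,

$$\varphi_l=P_l(X+\Delta_l)/F-n_l .$$

Therefore $v=-G\varphi=z^*-\xi$, where $z^*=Gn$ is an integer vector and

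$$F\xi_l=sQ\Delta_l+P_{l-1}(\Delta_l-\Delta_{l-1})-s\sum_jP_j\Delta_j .$$

The middle term is absent for $l=1$. Since $P_{l-1}<Q/L$, for all $i,j$ we have

$$F(\xi_i-\xi_j)<2\delta\,(sQ+2Q/L)=F.$$

The $\xi_l$ sum to zero, so $|\xi_l|<1$ and $z_l^*\in\{\lfloor v_l\rfloor,\lfloor v_l\rfloor+1\}$. Because $\sum z_l^*=\sum v_l=0$, the upper value occurs exactly $\sum_j(v_j-\lfloor v_j\rfloor)$ times. If it occurs at $i$ but not at $j$, the inequality $\xi_i-\xi_j<1$ says that $v_i$ has a larger fractional part than $v_j$. Thus Step 3 returns $z=z^*$.

Telescoping gives

$$L\sum_{l=1}^{L-1}q^{l-1}z_l=LQ\,n_{L-1}-(Q-1)\sum_jn_j\equiv\sum_jn_j\pmod Q .$$

By (4), the output is congruent modulo $F$ to $X+\sum_lP_l\Delta_l/Q$. The second term is a weighted average of the errors. This number therefore lies in $(-\delta,F-\delta)$ and is at distance less than $\delta$ from $X$. ∎

## Appendix B: Proof of Theorem 4

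Here $U$ ranges over the subsets of size $k\ge2$. Singletons are handled at the end.

Let $b_1,\dots,b_L$ be distinct nonzero rationals, let $\mu_1,\dots,\mu_L$ be nonzero rationals, and let $t$ be an integer. Define matrices indexed by $U$ through

$$A_U=I+tW_U,\qquad W_U[i,j]=\frac{\lambda^U_j\mu_j}{b_i\mu_i}-\frac{1_{\{i=j\}}}{b_i},\qquad \lambda_j^U=\prod_{l\in U\setminus\{j\}}\frac{b_l}{b_l-b_j}.$$

**Lemma 1.** *We have $\det A_U=1$. For $n\in\mathbb R^U$, put $d_l=\mu_lb_l(A_Un)_l$. Then, for all $l\in U$,*

$$\mu_l(t-b_l)n_l=\phi(d)-d_l,\qquad\text{where}\quad \phi(d)=t\sum_{i\in U}\frac{d_i}{b_i}\prod_{j\in U\setminus\{i\}}\frac{t-b_j}{b_i-b_j}.$$

*Proof.* Let $y$ be the polynomial of degree less than $k$ with $y(b_l)=\mu_ln_l$. Set

$$w(x)=y(x)-t\,\frac{y(x)-y(0)}x .$$

Lagrange interpolation gives $y(0)=\sum_j\lambda_j^U\mu_jn_j$, so $w(b_l)=\mu_l(A_Un)_l=d_l/b_l$. Thus $A_U$ represents the map $y\mapsto w$. In the monomial basis this map is triangular with unit diagonal, so $\det A_U=1$.

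We have $xw(x)=(x-t)y(x)+ty(0)$. At $x=b_l$ this gives $\mu_l(t-b_l)n_l=ty(0)-d_l$. At $x=t$ it gives $ty(0)=tw(t)$. Interpolating $w$ at the $b_l$ shows that $tw(t)=\phi(d)$. ∎

**Lemma 2.** *There is $\kappa=\kappa(L)>0$ with the following property. Fix a real matrix $H_U$ of determinant one for every $U$. For every sufficiently small $\varepsilon>0$ there are*

- *rationals $\mu_l,b_l$ with $|\mu_l-1|\le\varepsilon$ and $|b_l-l|\le\varepsilon$,*
- *matrices $h_U=H_U+O(\varepsilon)$, and*
- *a residue class of integers with modulus at most $\varepsilon^{-\kappa}$,*

*such that $A_U\mathbb Z^U=h_U\mathbb Z^U$ for every $U$ and every $t$ in the class.*

*Proof.* For a prime $p$, call a rational number $p$-integral if its denominator is prime to $p$. Congruences modulo $p$ are between such numbers. Let $\mathcal S_p$ be the group of $p$-integral matrices of determinant one.

For $i\ne j$, let $T_{ij}(\theta)$ be the identity matrix indexed by $U$ with $\theta$ inserted at position $(i,j)$. If $\{i,j\}\not\subseteq U$, let it be the identity.

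By Gaussian elimination, each $H_U$ is a product of $O(L^2)$ such matrices. Concatenating these factorizations and padding with $\theta=0$, we obtain

$$H_U=T_{i_1j_1}(\theta_{1,U})\cdots T_{i_Rj_R}(\theta_{R,U}).$$

The index pairs do not depend on $U$, and $R$ is bounded in terms of $L$.

*Step 1: one prime for each factor.* We choose primes $p_a$ in the order $a=R,R-1,\dots,1$. At stage $a$, write $(i,j)=(i_a,j_a)$ and put

$$J=(p_{a+1}\cdots p_R)^2,\qquad \omega=\lceil2J/\varepsilon\rceil .$$

By Bertrand's postulate, choose a prime $p=p_a\in(\omega^{2^L},2\omega^{2^L}]$. It exceeds all the primes chosen earlier.

For $U\supseteq\{i,j\}$, the integers $\nu(U)=\sum_{l\in U\setminus\{j\}}2^{l-1}$ are distinct and less than $2^L$. Choose $\xi\in[0,1)$ whose base-$\omega$ digit in position $\nu(U)+1$ is the first digit of the fractional part of $\theta_{a,U}/J$, for each such $U$. Then $\omega^{\nu(U)}\xi$ is within $1/\omega$ of $\theta_{a,U}/J$ modulo $1$.

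Choose $c\in\{1,\dots,p-1\}$ with $|c/p-\xi|\le1/p$. Then $c\,\omega^{\nu(U)}/p$ is within $2/\omega$ of $\theta_{a,U}/J$ modulo $1$. After adding a suitable integer and multiplying by $J$, we obtain integers $x_{a,U}$ with

$$J\mid x_{a,U},\qquad x_{a,U}\equiv Jc\,\omega^{\nu(U)}\pmod p,\qquad |x_{a,U}/p-\theta_{a,U}|\le\varepsilon.\tag{5}$$

Let $T_{a,U}=T_{ij}(x_{a,U}/p)$, and let $T_{a,U}=I$ if $\{i,j\}\not\subseteq U$.

When all stages are complete, set $h_U=T_{1,U}\cdots T_{R,U}$. Then $h_U=H_U+O(\varepsilon)$. Also $\Pi=p_1\cdots p_R\le\varepsilon^{-O(1)}$, with an exponent depending only on $L$. We claim that

$$h_U\in T_{a,U}\,\mathcal S_{p_a}\quad\text{for every }a.\tag{6}$$

The factors to the right of $T_{a,U}$ lie in $\mathcal S_{p_a}$. By the divisibility in (5), those to its left have product $I+p_a^2M$, where $M$ is $p_a$-integral. Both $p_aT_{a,U}$ and $p_aT_{a,U}^{-1}$ are integer matrices. Hence $T_{a,U}^{-1}(I+p_a^2M)T_{a,U}\in\mathcal S_{p_a}$, which proves (6).

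*Step 2: congruences on the parameters.* Fix $a$ and keep the notation of its stage. The numbers $\zeta_l=\omega^{2^{l-1}}$ are distinct and lie in $[2,p-1]$. Impose the following conditions modulo $p$:

$$\begin{gathered}b_j\equiv1,\qquad b_l\equiv\frac{\zeta_l}{\zeta_l-1}\ \ (l\ne j),\qquad \frac tp\equiv1,\\ \frac{\mu_i}p\equiv1,\qquad p\mu_j\equiv\frac{Jc\,\zeta_i}{\zeta_i-1},\qquad \mu_l\equiv1\ \ (l\ne i,j).\end{gathered}\tag{7}$$

All the $b_l$ and their differences are then nonzero modulo $p$, and so are all the $\lambda^U_l$. The diagonal entries of $A_U$ are congruent to $1$. The off-diagonal entry $(l,l')$ has $p$-adic valuation

$$1+v_p(\mu_{l'})-v_p(\mu_l).$$

This is negative only at $(i,j)$, and it is positive throughout row $j$. In particular, $A_U\in\mathcal S_p$ if $\{i,j\}\not\subseteq U$.

If $\{i,j\}\subseteq U$, then $b_l/(b_l-b_j)\equiv\zeta_l$ gives $\lambda_j^U\equiv\omega^{\nu(U)}$. Consequently,

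$$p\,A_U[i,j]=\frac{(t/p)\,\lambda^U_j\,(p\mu_j)}{b_i\,(\mu_i/p)}\equiv Jc\,\omega^{\nu(U)}\equiv x_{a,U}.$$

Row $j$ is congruent to the $j$-th unit vector. Subtracting $x_{a,U}/p$ times row $j$ from row $i$ therefore makes the matrix $p$-integral.

In both cases $A_U\in T_{a,U}\mathcal S_{p_a}$. Together with (6), this gives

$$h_U^{-1}A_U\in\mathcal S_{p_a}.\tag{8}$$

*Step 3: satisfying all conditions together.* Let $V=1+\Pi^3\lceil1/\varepsilon\rceil$, which is prime to $\Pi$. We seek $b_l=\beta_l/V$ and $\mu_l=\alpha_l/(\Pi V)$ with integers $\alpha_l,\beta_l$.

By the CRT, the conditions (7) on $b$ and $\mu$ hold for all $a$ once each $\beta_l$ lies in a suitable class modulo $\Pi$ and each $\alpha_l$ lies in a suitable class modulo $\Pi^3$. Consecutive admissible values of $b_l$, or of $\mu_l$, differ by at most $\varepsilon$. So we can arrange $|b_l-l|\le\varepsilon$ and $|\mu_l-1|\le\varepsilon$.

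The entries of all the $W_U$ now have a common denominator at most $\varepsilon^{-O(1)}$. Let $Z$ be its largest divisor prime to $\Pi$. Require

$$Z\mid t,\qquad t\equiv p_a\pmod{p_a^2}\quad\text{for all }a.$$

This defines a class with modulus $Z\Pi^2\le\varepsilon^{-\kappa}$, where $\kappa$ depends only on $L$. For $t$ in this class, (8) holds for every $a$. At every other prime $p$, both $A_U$ and $h_U$ lie in $\mathcal S_p$. Thus $h_U^{-1}A_U$ is an integer matrix of determinant one, and the two lattices coincide. ∎

**Proof of Theorem 4.** Implied constants may depend on $L$ and the $\delta_U$. Write $|z|=\max_l|z_l|$ and $\operatorname{sp}(z)=\max_lz_l-\min_lz_l$.

*Target lattices.* For each $U$, let $\eta=2\delta_U$, $g=1/(k\eta^{k-1})$ and

$$\psi(d)=\sum_{i\in U}\frac{d_i}{i\prod_{j\in U\setminus\{i\}}(i-j)} .$$

The divided-difference formula for $1/x$ gives $\psi(\mathbf 1)=(-1)^{k-1}/\prod_{l\in U}l\ne0$. There is therefore a unique linear form $\ell$ such that the map $Ez=\eta z+\ell(z)\mathbf 1$ satisfies

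$$\psi(Ez)=g\sum_lz_l .$$

Clearly $\operatorname{sp}(Ez)=\eta\operatorname{sp}(z)$. The map $E$ multiplies $\mathbf 1$ by $gk/\psi(\mathbf 1)$ and acts as $\eta$ on $\mathbb R^U/\mathbb R\mathbf 1$. Hence $|\det E|=\prod_{l\in U}l$. We can thus write

$$E=\operatorname{diag}(l)_{l\in U}\,H_U\,\Sigma,$$

where $\det H_U=1$ and $\Sigma$ is diagonal with entries $\pm1$.

*Rates.* Apply Lemma 2 to these $H_U$ with $\varepsilon=m^{-1/(\kappa+1)}$. The modulus of the residue class is at most $\varepsilon m$. Choose a rational $\rho\in[1+\sqrt\varepsilon,1+2\sqrt\varepsilon]$. Let $t$ be the largest member of the class with $\rho(1+\varepsilon)t\le m$, and put

$$m_l=\rho\,\mu_l(t-b_l).$$

Both $t$ and the $m_l$ lie in $[(1-O(\sqrt\varepsilon))m,\,m]$. Since $1/t=O(\varepsilon)$ and $b_l=l+O(\varepsilon)$,

$$\phi(d)=t^k\big(\psi(d)+O(\varepsilon|d|)\big).$$

*Aliases.* Let $x\le gm^k$ be an alias of $U$ for the error bound $\delta_U$. There is an integer vector $n\ne0$ with $|x-m_ln_l|<\eta$ for all $l\in U$. By Lemma 1,

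$$m_ln_l=\rho\,(\phi(d)-d_l),$$

so $\operatorname{sp}(d)<2\eta/\rho$. By Lemma 2, for some integer vector $z\ne0$,

$$d=\operatorname{diag}(\mu_lb_l)\,h_U\Sigma z=Ez+O(\varepsilon|z|).$$

Using $|z|\ge1$ and $t^{-k}=O(\varepsilon)$, we obtain

$$\operatorname{sp}(z)\le\frac2\rho+O(\varepsilon|z|),\qquad x=\rho\,t^k\Big(g\sum_lz_l+O(\varepsilon|z|)\Big).\tag{9}$$

Now $|z|\le\operatorname{sp}(z)+|\sum_lz_l|$ and $x=O(t^k)$. So (9) gives $|z|=O(1+\varepsilon|z|)$, and hence $|z|=O(1)$. Because $2/\rho\le2-\sqrt\varepsilon$, it follows that $\operatorname{sp}(z)<2$ for large $m$.

The nonzero integer vector $z$ therefore cannot have entries of both signs, so $|\sum_lz_l|\ge1$. By (9),

$$x\ge(1-O(\sqrt\varepsilon))\,g\,m^k .$$

This is the required bound for $k\ge2$. For singletons, $D_{\{l\}}=m_l-2\delta_{\{l\}}=(1-O(\sqrt\varepsilon))m$. Taking $\gamma=1/(3\kappa+3)$ absorbs the implied constants for large $m$. ∎

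## Appendix C: Proof of Theorem 5

By scaling, we may fix $\delta$ and let $m\to\infty$.

Two inputs can produce the same observation exactly when they are confusable at $K$ or more samplers. Indeed, at most $2f$ samplers are faulty for one input or the other. Conversely, any $2f$ samplers can be divided into two faulty sets of size $f$, one for each input.

*Upper bounds.* We first show that, for large $m$ and any rates $m_l\le m$, every nonempty $U$ has an alias in $(2C\delta,\,B_{|U|}+\delta]$.

- If some $l\in U$ has $m_l\ge(2C+2)\delta$, then all aliases exceed $2C\delta$, and Theorem 2 applies.
- Otherwise, divide each circle $\mathbb R/m_l\mathbb Z$, $l\in U$, into at most $C+2$ arcs shorter than $2\delta$. The pigeonhole principle, applied to the multiples of $3C\delta$, gives an alias between $3C\delta$ and $3C\delta(C+2)^L$.

For one complex tone, compare $0$ with such an alias of a set of $K$ samplers.

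For the other cases, take such aliases $x,x'$ of disjoint sets of sizes $\lceil K/2\rceil$ and $\lfloor K/2\rfloor$. The real tones $(x+x')/2$ and $|x-x'|/2$ are confusable at all $K$ of these samplers. So are the pairs $\{0,x+x'\}$ and $\{x,x'\}$. In each case the inputs differ by $\min(x,x')>2C\delta$, which proves the upper bounds.

*Achievability for one tone.* Use Theorem 4 with all $\delta_U=\delta$, and apply Theorem 1 to every set of $K$ samplers. Since $B_{k+1}/B_k\to\infty$, the minimum in the real case is attained at a balanced division. The midpoint rule gives error at most $\delta$.

*Achievability for two tones.* Use Theorem 4 with $\delta_S=2\delta$ when $|S|=K$, and with $\delta_U=\delta$ otherwise. Put

$$D=\min(D_U+D_V)-4\delta,$$

where the minimum is over disjoint nonempty $U,V$ with $|U|+|V|=K$. Then $D\simeq B_{\lceil K/2\rceil}+B_{\lfloor K/2\rfloor}$. Since $K>\lceil K/2\rceil$, for large $m$ we have $D_S(2\delta)>2D$ whenever $|S|=K$. All rates also exceed $12\delta$.

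Suppose that $\{X_1,X_2\}$ and $\{Y_1,Y_2\}$ lie in $[0,D)$ and are confusable throughout $S$, where $|S|=K$. The number $\sigma=X_1+X_2-Y_1-Y_2$ satisfies $\|\sigma\|_{m_l}<4\delta$ on $S$, and $|\sigma|<2D<D_S(2\delta)$. Hence $|\sigma|<4\delta$.

Divide $S$ into a set $U$ of samplers that match $X_1$ with $Y_1$ and $X_2$ with $Y_2$, and a set $V$ of samplers that use the other matching. We claim that one of the two matchings has both differences less than $2\delta$.

If $V$ is empty, the bound on $D_S(2\delta)$ gives $|X_i-Y_i|<4\delta$. Therefore $|X_i-Y_i|=\|X_i-Y_i\|_{m_l}<2\delta$ for $l\in S$. The case of empty $U$ is symmetric.

Otherwise, put $u=X_1-Y_1$ and $v=X_1-Y_2$. If $|u|<2\delta$, then $|X_2-Y_2|=|\sigma-u|<6\delta$. Any $l\in U$ then gives $|X_2-Y_2|=\|X_2-Y_2\|_{m_l}<2\delta$, as claimed. The case $|v|<2\delta$ is symmetric.

In the remaining case, $|u|\ge D_U$ and $|v|\ge D_V$. We have

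$$Y_2-Y_1=u-v,\qquad X_1-X_2=u+v-\sigma .$$

One of these differences exceeds $|u|+|v|-4\delta\ge D$ in absolute value, which is impossible in $[0,D)$.

This proves the claim. The sorted matching is at least as good as any other, so the midpoint rule gives error at most $\delta$. ∎
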